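# Strong Byzantine Robust Aggregation from Six Numbers per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to filter poisoned gradients is to project them to $k$ random dimensions, choose weights from these sketches, and average the original gradients with those weights. The aggregator RandEigen does this with $k=O(\log d)$ and discards its sketches after every training step. We ask what a server can achieve if it keeps them.

We show that the deciding quantity is the product of $k$ and the number of steps $T$. If the honest gradients have effective rank $r$, optimal dimension-independent bias is attainable on average over training if and only if $kT=\Omega(r)$. Our aggregator works with $k=6$, needs no variance threshold, and tolerates an adaptive adversary who sees its entire past state. At $T=1$, our lower bound shows that the bias guarantee claimed for RandEigen fails, and that no other rule applied to the same sketch can restore it.

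## 1 Introduction

In federated learning, a server averages $n$ gradients in $\mathbb R^d$ at every training step, and an $\epsilon$ fraction of the clients may be malicious. The distance between the server's output and the honest mean is the *bias*. Suppose the honest covariance has spectral norm at most $\sigma^2$ and trace at most $r\sigma^2$. The effective rank $r$ can be as large as $\min(n,d)$. *Weak* aggregators guarantee squared bias $O(\epsilon r\sigma^2)$. *Strong* aggregators guarantee $O(\epsilon\sigma^2)$, which is optimal.

**Aggregation from Sketches.** Strong aggregators perform repeated spectral computations on the full gradients. To avoid this cost, Lee, Kolluri, Saxena and Chang [1] proposed RandEigen, which filters a Johnson–Lindenstrauss (JL) sketch instead. It treats each step as a new problem. Yet the same clients return at every step, and each sketch carries a little evidence about them. *Can a server that remembers its sketches be strong, even when each sketch is far too small?*

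The difficulty is that past sketches describe past gradients. The adversary may change direction at every step, or behave well for a long time and then send enormous vectors.

**Table 1.** Squared bias in units of $\sigma^2$. The last two rows are averages over $T$ steps.

| Aggregator | Numbers per client per step used to choose weights | Squared bias |
|---|---|---|
| Distance-based rules [5] | $d$ | $O(\epsilon r)$ |
| Spectral filtering [2, 3, 4] | $d$ | $O(\epsilon)$ |
| RandEigen (Corollary 3.2) | $\Theta(\log d)$ | $\Omega(\epsilon\sqrt{r/\log d})$ |
| Any sketched rule (Theorem 3.1) | $k$ | $\Omega(\epsilon+\epsilon\sqrt{r/(kT)})$ |
| **MemEigen** (Theorem 5.6) | any $k\ge6$ | $O(\epsilon+\epsilon r/(kT))$ |

**Our Contribution.** We give MemEigen, whose expected squared bias, summed over training, is
$$O(\epsilon\sigma^2T+\epsilon r\sigma^2/k).$$
It thus pays the dimension penalty once, whereas a weak aggregator may pay it at every step. With $k=6$, its work on the gradients is six inner products per client and one weighted sum. The cost of everything else is independent of $d$. To our knowledge, it is the first aggregator to obtain the strong guarantee, on average, from sketches of constant size.

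We also prove that its break-even time $T\asymp r/k$ is optimal for every $\epsilon$. For fixed $\epsilon$, its whole rate is optimal among rules with weights at most $2/n$, and optimal up to a logarithm among all sketched rules.

**Caveat.** The guarantee is in expectation and averaged over steps. Individual steps can be worse, which Theorem 3.1 shows is unavoidable. Clients must have persistent identities. Before the break-even time, our two bounds differ in their dependence on $\epsilon$. We have not optimized constants or run experiments.

## 2 Motivation & Problem Definition

### 2.1 Sketched Aggregation

**Concrete Threat Model.** Let $f=\epsilon n$ be a positive integer. A fixed, unknown set $S\subseteq[n]$ with $|S|\ge n-f$ is honest. At step $t$ the adversary chooses the whole matrix $X_t\in\mathbb R^{n\times d}$, one row per client. It knows everything that happened earlier, including the server's past coins. Let $\mu_t$ and $\Sigma_t$ be the empirical mean and covariance of the honest rows.

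A *$k$-sketched aggregator* then picks $A_t\in\mathbb R^{d\times k}$ and observes $X_tA_t$. It chooses a probability vector $a$ and outputs $\hat\mu_t=X_t^\top a$. Both choices may use fresh coins and all earlier sketches and outputs. We measure
$$\mathrm{Bias}^2=\frac1T\sum_{t=1}^T\mathbb E\|\hat\mu_t-\mu_t\|^2 .$$

**Assumptions.**

1. As in [1], $\epsilon\le1/12$. The server knows $f$.
2. At every step, $\|\Sigma_t\|\le\sigma^2$ and $\operatorname{tr}\Sigma_t\le r\sigma^2$. MemEigen knows none of $\sigma$, $r$ and $T$.

### 2.2 Why the Average Bias Matters

Suppose $\mu_t=\nabla\mathcal L(\theta_t)$ for an $L_0$-smooth loss $\mathcal L\ge0$, and the server sets $\theta_{t+1}=\theta_t-\hat\mu_t/L_0$. Smoothness gives
$$2L_0\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)\le\|\hat\mu_t-\mu_t\|^2-\|\mu_t\|^2.$$
Summing over $t$,
$$\frac1T\sum_t\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2L_0\mathcal L(\theta_1)}T+\mathrm{Bias}^2 .$$
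With MemEigen the error floor is therefore that of a strong aggregator. The effective rank enters only the $1/T$ term.

## 3 Background: Filtering on a Sketch

### 3.1 Baseline: RandEigen

RandEigen draws a Gaussian matrix $A$ with $k=100\log d$ columns. It repeatedly removes rows of $XA$ that lie far out along the dominant eigenvector of their covariance, and then averages the surviving rows of $X$. It is a $k$-sketched aggregator without memory.

### 3.2 Drawbacks of Short Sketch Histories

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$ be an integer, $n\ge r/\epsilon$, $d>r$, and $\rho=r/(kT)$. For every $k$-sketched aggregator there are a set $S$ and a fixed input sequence satisfying the assumptions for which*
$$\mathrm{Bias}^2\ge c\,\sigma^2\Big(\epsilon+\epsilon\sqrt\rho+\frac{\epsilon^2\rho}{\log(e+\epsilon^2\rho)}\Big).$$
*If the aggregator's weights never exceed $2/n$, the logarithm can be dropped.*

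The proof is in Appendix C. Corrupted clients add a common shift to honest-looking noise. The shift is too small to identify any one of them from $kT$ numbers, but it survives averaging.

**Corollary 3.2.** *Let $r=\min(f,d-1)\ge1$. On some input with $\|\Sigma_1\|\le\sigma^2$, the expected bias of RandEigen is $\Omega(\sqrt\epsilon\,\sigma\,(r/\log d)^{1/4})$.*

*Proof.* Take $T=1$. Appendix C produces the error with constant probability, so it also bounds the unsquared bias. ∎

This contradicts the dimension-independent bound claimed in [1, Section 5.5]. The stability assumption made there does not exclude our input. Indeed, every finite set is $(5\epsilon,\sqrt{20\|\Sigma\|})$-stable: a subset of relative size at least $7/12$ has directional second moments in $[0,\frac{12}7\|\Sigma\|]$ about the full mean. The experiments of [1] are not contradicted, as they have $k>n$.

## 4 MemEigen: Our Proposed Robust Aggregator

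**Table 2.** Notation, for a matrix $H$ with rows $h_1,\dots,h_n$ and a set $U\subseteq[n]$.

| Notation | Description |
|---|---|
| $u_U$, $\bar h_U$ | Uniform probability vector on $U$; mean of the rows in $U$ |
| $\lambda_H(U)$ | Largest eigenvalue of $\sum_{i\in U}(h_i-\bar h_U)(h_i-\bar h_U)^\top$ |
| $V_H(U)$ | Trace of the same matrix |
| $\mathcal W(U)$ | Probability vectors supported in $U$ with entries at most $1/(n-2f)$ |
| flat vector | Probability vector with entries at most $1/(n-4f)$ |
| $\lesssim$ | At most, up to an absolute constant factor |

### 4.1 Overview

Assume $k=6m$, ignoring any spare columns. Each training step consists of $m$ *rounds*, and each round uses two independent three-dimensional sketches. There are three ideas.

1. **Filter the history.** One sketch per round is appended to a matrix $H$. We maintain a set $U$ of live clients with $\lambda_H(U)\le\Gamma$, and learn $\Gamma$ by doubling.
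2. **Move the weights little.** The weights maximize a concave quadratic $Q$. It is updated so that a new sketch does not move the maximizer unless $U$ changes. This is the principle of $H^\infty$ filtering [14].
3. **Charge unseen error to movement.** Weights fitted to a sketch can look good on it and be bad on the gradients. We show that this requires the weights or the live set to change, and the total change is bounded.

### 4.2 Subroutines

Each client has a charge $q_i\in[0,1]$. The live set is $U(q)=\{i:q_i<1\}$, and $q$ is *legal* if $|U(q)|\ge n-2f$.

**Charge.** Let $v$ be a unit eigenvector attaining $\lambda_H(U(q))>0$. Let $\mathrm{med}$ be a median of $\langle h_i,v\rangle$ over all $i\in[n]$. Raise each live $q_i$ at rate $(\langle h_i,v\rangle-\mathrm{med})^2$ until one reaches $1$. This is a version of the standard soft filter [2, 3].

**Fallback$(Y')$.** For each row of $Y'$, sum its squared distances to the $n-4f$ nearest rows, itself included. For the row with the smallest sum, return the uniform vector on those $n-4f$ rows. This is a variant of Krum [15].

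### 4.3 The Algorithm

```
Algorithm 1: MemEigen
Initially H is empty, q = 0, Γ = 0, Q ≡ 0, and w is uniform.
At step t, with X = X_t, perform m rounds:

1  Draw d×3 matrices A, A' with i.i.d. N(0,1/3) entries.
   Set Y = XA and Y' = XA'. Append the columns of Y to H.
2  While q is legal and λ_H(U(q)) > Γ, apply Charge.
3  If q is not legal, RESET:
4     Starting from q = 0, apply Charge while q is legal and
      λ_H(U(q)) > 0. Let q^0 = 0, ..., q^J be the legal states visited.
5     Γ := max{2Γ, λ_H(U(q^J))}.
6     q := the first q^j with λ_H(U(q^j)) ≤ Γ.   Q(u) := −2Γ‖u‖².
7  w := a maximizer of Q over W(U(q)).   Q(u) := Q(u) + ‖Yᵀ(u − w)‖².
8  a := Fallback(Y') if this round had a reset; otherwise a := w.

Output Xᵀā, where ā is the mean of the m vectors a.
```

Sketching and the output cost $O(ndk)$ per step. The history is needed only through the $n\times n$ matrix $HH^\top$. A round solves $O(f)$ eigenproblems and one concave quadratic maximization, all of size $n$, which we treat as exact. All output weights are at most $1.5/n$.

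## 5 Theoretical Proofs for MemEigen

We first bound the error on the sketches deterministically, and then transfer the bound to the gradients. Write $Y_s,U_s,w_s,a_s,\Gamma_s$ for the values at the end of round $s$. Let $M=\lambda_H(S)$ for the final history $H$.

### 5.1 Preliminaries

Removing clients from $U$ or columns from $H$ cannot increase $\lambda_H(U)$. If $b$ is supported in $U$ and sums to zero, then
$$\|H^\top b\|^2\le\lambda_H(U)\|b\|^2.\tag{1}$$

**Lemma 5.1 (Overlap Lemma).** *If flat vectors $a,a'$ are supported in $U,U'$, then $\|H^\top(a-a')\|^2\lesssim\frac\epsilon n(\lambda_H(U)+\lambda_H(U'))$.*

*Proof.* The set $I=U\cap U'$ has at least $n-8f\ge n/3$ elements. Each $p\in\{a,a',u_I\}$ has entries at most $1/(n-8f)$, so
$$\|p-u_{[n]}\|^2=\|p\|^2-1/n\le24\epsilon/n.\tag{2}$$
Apply (1) to $a-u_I$ and to $a'-u_I$. ∎

### 5.2 Analysis on the Sketches

**Lemma 5.2.** *After every round, $|U_s|\ge n-2f$ and, for the current history, $\lambda_H(U_s)\le\Gamma_s\le20M$.*

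*Proof.* Only the last inequality needs proof. In a call to Charge, at least $n/2-f\ge n/4$ honest projections lie at or beyond the median, as seen from their mean. Hence $\frac n4(\mathrm{med}-\langle\bar h_S,v\rangle)^2\le M$, and the honest rates sum to at most $5M$. All live rates together sum to at least $\lambda_H(U(q))$.

Suppose every call leading from $0$ to $q$ was made with $\lambda_H(U)>10M$. Then the honest charge is at most the corrupted charge, which is at most $f$. So $q$ is legal.

Lines 2 and 6 ensure that every call leading to the current $q$ was made with $\lambda_H(U)>\Gamma$. Thus a reset requires $\Gamma<10M$. In Line 4, either $\lambda_H(U(q^J))=0$ or the next state is illegal. In the second case some call had $\lambda_H(U)\le10M$, so $\lambda_H(U(q^J))\le10M$ by monotonicity. Line 5 therefore gives $\Gamma\le20M$. ∎

Define the *sketch error* $\ell_s=\|Y_s^\top(w_s-u_S)\|^2$ and the *movement cost*
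$$\kappa_s=\begin{cases}\epsilon\Gamma_s/n&\text{if round $s$ has a reset,}\\ \Gamma_s\big(\|w_s-w_{s-1}\|^2+|U_{s-1}\setminus U_s|/n^2\big)&\text{otherwise.}\end{cases}$$

**Lemma 5.3 (Tracking Lemma).** *On every run, $\sum_s(\ell_s+\kappa_s)\lesssim\epsilon M/n$.*

*Proof.* Split the rounds into epochs $1,\dots,E$, starting a new epoch at each reset. Within an epoch, $\Gamma$ is constant and $U_s$ shrinks. Let $Q_s$ be the function $Q$ after round $s$.

By (1) and Lemma 5.2, the quadratic part of $Q_s$ is at most $\Gamma\|b\|^2-2\Gamma\|b\|^2$ on zero-sum vectors $b$ supported in $U_s$. The term added in Line 7 has zero value and zero gradient at $w_s$. So $w_s$ still satisfies the first-order optimality condition, and
$$Q_s(u)\le Q_s(w_s)-\Gamma\|u-w_s\|^2\qquad\text{for all }u\in\mathcal W(U_s).\tag{3}$$
For consecutive rounds of an epoch this gives
$$Q_{s+1}(w_{s+1})=Q_s(w_{s+1})\le Q_s(w_s)-\Gamma\|w_{s+1}-w_s\|^2.$$
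In the epoch's first round $s_0$, we have $Q_{s_0}(w_{s_0})=-2\Gamma\|w_{s_0}\|^2\le-2\Gamma/n$.

Let $u^e$ be uniform on the last live set of epoch $e$, and let $\Gamma^e$ be that epoch's threshold. Applying (3) to $u^e$ in the last round, with sums over the epoch,
$$\sum_s\|Y_s^\top(w_s-u^e)\|^2+\Gamma^e\sum_{s>s_0}\|w_s-w_{s-1}\|^2\le2\Gamma^e\Big(\frac1{n-2f}-\frac1n\Big)\le\frac{5\epsilon\Gamma^e}n.\tag{4}$$
At most $2f$ clients are removed within an epoch, so its movement costs total at most $8\epsilon\Gamma^e/n$. (An initial epoch without a reset has $\Gamma=0$.) Since $\Gamma^{e+1}\ge2\Gamma^e$ and $\Gamma^E\le20M$, these bounds and (4) sum to $O(\epsilon M/n)$.

It remains to replace $u^e$ by $u_S$. Put $u^{E+1}=u_S$ and $\Gamma^{E+1}=M$. Let $H^j$ be the history at the end of epoch $j$, and let $e(s)$ be the epoch of round $s$. Since $u^e-u_S=\sum_{j=e}^E(u^j-u^{j+1})$, the triangle inequality and Lemma 5.1 give
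$$\Big(\sum_s\|Y_s^\top(u^{e(s)}-u_S)\|^2\Big)^{1/2}\le\sum_{j=1}^E\|(H^j)^\top(u^j-u^{j+1})\|\lesssim\sum_{j=1}^E\sqrt{\frac\epsilon n(\Gamma^j+\Gamma^{j+1})}\lesssim\sqrt{\frac{\epsilon M}n}.\qquad∎$$

### 5.3 Analysis on the Gradients

The weights $w_s$ depend on the sketch $Y_s$, so a small $\ell_s$ does not by itself imply a small bias. The next lemma, proved in Appendix A, shows that the movement cost covers the difference.

**Lemma 5.4 (Transfer Lemma).** *Let round $s$ belong to step $t$. Conditionally on $X_t$ and all earlier rounds,*
$$\mathbb E\|X_t^\top a_s-\mu_t\|^2\lesssim\mathbb E[\ell_s+\kappa_s].$$

Let $\Sigma_{1:T}$ be the empirical covariance of the honest *trajectories*, that is, of the honest rows of $[X_1\cdots X_T]$. The following is proved in Appendix B.

**Lemma 5.5.** *We have $\mathbb EM\lesssim n\sigma^2(mT+r)$ and $\mathbb EM\lesssim n(m\,\mathbb E\|\Sigma_{1:T}\|+r\sigma^2\log n)$.*

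### 5.4 Correctness of MemEigen

**Theorem 5.6.** *There is an absolute constant $C$ such that, for all $k\ge6$, all $T$, and every adaptive adversary, MemEigen satisfies*
$$\text{(a)}\quad\mathrm{Bias}^2\le C\epsilon\sigma^2\Big(1+\frac r{kT}\Big),\qquad\qquad\text{(b)}\quad\mathrm{Bias}^2\le\frac{C\epsilon}T\Big(\mathbb E\|\Sigma_{1:T}\|+\frac{r\sigma^2\log n}k\Big).$$

*Proof.* By convexity, $\|\hat\mu_t-\mu_t\|^2$ is at most the mean of $\|X_t^\top a_s-\mu_t\|^2$ over the $m$ rounds of step $t$. Lemmas 5.4 and 5.3 then give
$$T\cdot\mathrm{Bias}^2\lesssim\frac1m\,\mathbb E\sum_s(\ell_s+\kappa_s)\lesssim\frac{\epsilon\,\mathbb EM}{mn}.$$
Apply Lemma 5.5. ∎

In the range of Theorem 3.1, and for $k\ge6$, it follows that $\mathrm{Bias}^2=O(\epsilon\sigma^2)$ is attainable if and only if $kT=\Omega(r)$.

**Remark.** Bound (b) can be smaller than the per-step optimum $\epsilon\sigma^2$. Suppose the honest vectors are bounded and i.i.d. across clients and steps, with covariance $\Sigma$. The law of large numbers, applied to their centered Gram matrices, gives $\|\Sigma_{1:T}\|/T\to\operatorname{tr}\Sigma/|S|$. The squared bias is then eventually $O(\epsilon)$ times the sampling variance of the honest mean.

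## 6 Related Works

**Byzantine Robust Aggregators.** Spectral filtering attains the strong bound [2, 3], also in nearly linear time [4] and without a variance threshold [6]. These methods compute on the full vectors. HiDRA [7] attacks implementations that economize by splitting the vectors into chunks.

**Random Projections.** Besides [1], Zuo et al. [8] compute weights from a sketch. Their analysis embeds the span of all the gradients and takes $k=\Omega(n)$. Shestakov et al. [9] use logarithmic sketches and smoothed trust scores, but need a trusted reference gradient. Tran et al. [10] derive weights from a Tukey median of a two-dimensional projection of the current updates. Theorem 3.1 with $T=1$ shows that memoryless rules of this kind cannot be strong.

**Using History.** Alistarh et al. [11] and Karimireddy et al. [12] exploit persistent identities. Their bounds depend on the norm or total variance of the gradient noise. The work closest to our upper bound is online robust mean estimation, by Kane, Diakonikolas, Xiao and Liu [13]. Filtering concatenated histories and measuring total error are their ideas. For trajectory covariance at most the identity, they obtain total squared error $O(\epsilon\log^2T)$ while reading every coordinate. Theorem 5.6(b) has no $\log T$ factor, needs no covariance bound, and reads six numbers per client per step, at the price of an additive term independent of $T$.

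## 7 Conclusions

A short sketch cannot support strong robust aggregation in a single step. Over a training run, six numbers per client per step suffice, and $\Theta(r/k)$ steps are necessary and sufficient to reach optimal average bias. The exact dependence on $\epsilon$ before that time remains open.

## A Proof of the Transfer Lemma

Here $X$ is fixed with rows $x_i$, the matrix $A$ is as in Line 1, and $Y=XA$ has rows $y_i$. For fixed $z\neq0$, we have $\|A^\top z\|^2/\|z\|^2\sim\chi_3^2/3$. Fix an absolute $\gamma>0$ with $\mathbb P[\chi_3^2/3<\gamma]\le1/50$.

The first lemma says that if a few deletions usually make the sketch concentrated, then twice as many make the gradients concentrated.

**Lemma A.1.** *Let $W\subseteq[n]$, $R\ge0$, and let $h\ge0$ be an integer with $|W|-2h\ge n-4f$. Suppose that, with probability at least $1/2$, some $U\subseteq W$ has $|W\setminus U|\le h$ and $V_Y(U)\le R$. Then some fixed $N\subseteq W$ has $|W\setminus N|=2h$ and $V_X(N)\lesssim R$.*

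*Proof.* For such a $U$, at least $|U|/2\ge n/3$ indices $j$ satisfy $|U|\,\|y_j-\bar y_U\|^2\le2R$, and hence
$$\sum_{i\in U}\|y_i-y_j\|^2\le3R.\tag{5}$$
So for some fixed $j$, with probability at least $1/6$, there is such a $U$ satisfying (5).

Put $d_i=\|x_i-x_j\|$. Let $F$ consist of the $2h$ members of $W$ with the largest $d_i$, and let $N=W\setminus F$. Call $i$ *shrunk* if $\|y_i-y_j\|^2<\gamma d_i^2$. By Markov's inequality, with probability at least $1-2/25$, at most half of $F$ is shrunk and the shrunk members of $N$ carry at most half of $\sum_Nd_i^2$.

Since $2/25<1/6$, some outcome has all these properties. In it, $F$ has at least $h$ unshrunk members, each at least as far out as any member of $N$. As $|W\setminus U|\le h$, those lying in $U$ are at least as numerous as $N\setminus U$. Therefore
$$3R\ge\gamma\sum_{i\in U\text{ unshrunk}}d_i^2\ge\gamma\sum_{i\in N\text{ unshrunk}}d_i^2\ge\frac\gamma2V_X(N).\qquad∎$$

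Given a fixed $N$, let $c=\bar x_N$, and let $\tilde X$ be $X$ with every row outside $N$ replaced by $c$. For any zero-sum $b$ we have $\tilde X^\top b=\sum_Nb_i(x_i-c)$, so
$$\|\tilde X^\top b\|^2\le V_X(N)\|b\|^2,\qquad\|A^\top\tilde X^\top b\|^2\le V_Y(N)\|b\|^2.\tag{6}$$
The next lemma controls the replaced rows, however large they are.

**Lemma A.2.** *Fix disjoint sets $N,F$ with $|N|\ge n-4f$, and a number $R\ge V_X(N)$. Put $\hat R=R+V_Y(N)$. Let $a$ be a flat vector depending on $A$. Suppose that, on an event $\mathcal E$, it is supported in a set $U\subseteq N\cup F$ with $V_Y(U)\le3\hat R$. Then $\Delta=(X-\tilde X)^\top a$ satisfies*
$$\|A^\top\Delta\|^2\lesssim|F|\hat R/n^2\ \text{ on }\mathcal E,\qquad\qquad\mathbb E[1_{\mathcal E}\|\Delta\|^2]\lesssim|F|R/n^2 .$$

*Proof.* Work on $\mathcal E$, where $|U\cap N|\ge n/3$. Averaging $\|\bar y_U-\bar y_N\|^2\le2\|y_i-\bar y_U\|^2+2\|y_i-\bar y_N\|^2$ over $U\cap N$ gives $n\|\bar y_U-\bar y_N\|^2\lesssim\hat R$. Since $\bar y_N=A^\top c$,
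$$\sum_{i\in U}\|A^\top(x_i-c)\|^2\lesssim\hat R.$$
Now $\Delta=\sum_{F\cap U}a_i(x_i-c)$ and $a_i\le2/n$, so Cauchy–Schwarz gives the first claim. It also gives
$$\|\Delta\|^2\lesssim\frac{\hat R}{n^2}\sum_{i\in F,\ x_i\ne c}\psi_i,\qquad\psi_i=\frac{\|x_i-c\|^2}{\|A^\top(x_i-c)\|^2}.$$
We have $\mathbb E\psi_i=3\,\mathbb E[1/\chi_3^2]=3$. Split any fixed $z$ into $z_\parallel+z_\perp$, parallel and orthogonal to $x_i-c$. The vector $A^\top z_\perp$ is centered and independent of $A^\top(x_i-c)$, so
$$\mathbb E[\psi_i\|A^\top z\|^2]=\|z_\parallel\|^2+3\|z_\perp\|^2\le3\|z\|^2.$$
Hence $\mathbb E[\psi_i\hat R]\le3R+3V_X(N)\le6R$. ∎

**Proof of Lemma 5.4.** Write $(U,w,\Gamma)$ for the state before the round and $(U',w',\Gamma')$ for the state after it, and drop the subscripts on $\mu,\ell,\kappa$. Let $D$ be the event of a reset and $p=\mathbb P[D]$.

Since $Y$ has three columns, $V_Y(U')\le3\Gamma'$. Lemma 5.2, applied to the run ending with this round, shows that $\mathbb E\Gamma'<\infty$. Put $B=\mathbb E\ell+\frac\epsilon n\mathbb E\Gamma'$. Since $\Gamma'\ge\Gamma$, with equality off $D$, we have $p\,\mathbb E\Gamma'\le\mathbb E[1_D\Gamma']$. Therefore
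$$pB\le\mathbb E[\ell+\kappa].\tag{7}$$

*Step 1: a coarse bound.* With probability at least $1/2$, $\Gamma'\le2\,\mathbb E\Gamma'$. Lemma A.1 with $W=[n]$ and $h=2f$ gives a set $N$ of size $n-4f$ with $V_X(N)\lesssim\mathbb E\Gamma'$. Let $F=[n]\setminus N$ and $R=V_X(N)+\mathbb E\Gamma'$. By Lemma 5.1 and $\mathbb EV_Y(N)=V_X(N)$,
$$\|c-\mu\|^2=\mathbb E\|Y^\top(u_N-u_S)\|^2\le2\,\mathbb E\ell+2\,\mathbb E\|Y^\top(w'-u_N)\|^2\lesssim B.$$
For any flat $a$,
$$X^\top a-c=\tilde X^\top(a-u_{[n]})+\Delta.$$
By (2) and (6), the first term has squared norm $O(\epsilon R/n)$.

For the second term, Lemma A.2 applies to $a=w'$ on $D^c$. It also applies to the fallback vector $a^{\rm fb}$, with its own sketch and the sure event. Indeed, the set chosen by Fallback has $V_{Y'}$ at most $\min_{j\in N}\sum_{i\in N}\|y'_i-y'_j\|^2\le2V_{Y'}(N)$. Thus
$$\mathbb E[1_{D^c}\|X^\top w'-\mu\|^2]\lesssim B,\qquad\mathbb E\|X^\top a^{\rm fb}-\mu\|^2\lesssim B.$$
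The fallback is independent of $D$, so resets contribute $O(pB)$, which (7) covers. If $p\ge1/4$, then (7) covers $D^c$ too, and we are done.

*Step 2: the event $D^c$ when $p<1/4$.* On $D^c$ we have $U'\subseteq U$ and $|U'|\ge n-2f$. Let
$$h=\min\big\{\lfloor4\,\mathbb E[1_{D^c}|U\setminus U'|]\rfloor,\ |U|-n+2f\big\}.$$
Then $|U|-2h\ge n-4f$. By Markov's inequality, with probability at least $1/2$ there is no reset and $|U\setminus U'|\le h$.

Lemma A.1 with $W=U$ gives a new set $N\subseteq U$ with $V_X(N)\lesssim\Gamma$. Redefine $c$ and $\tilde X$ accordingly, and put $F=U\setminus N$ and $R=V_X(N)+\Gamma$. Then $R\lesssim\Gamma$ and $\Gamma|F|/n^2\le8\,\mathbb E\kappa$.

The vector $z=\tilde X^\top w-\mu$ does not depend on $A$. With $\Delta=(X-\tilde X)^\top w'$,
$$X^\top w'-\mu=z+\tilde X^\top(w'-w)+\Delta.\tag{8}$$
By (6) and Lemma A.2,
$$\mathbb E[1_{D^c}\|X^\top w'-\mu\|^2]\lesssim\|z\|^2+\mathbb E\kappa.$$

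To bound $z$, consider the event that there is no reset, $V_Y(N)\le8R$, and $\|A^\top z\|^2\ge\gamma\|z\|^2$. Its probability is at least $1-\frac14-\frac18-\frac1{50}>\frac12$. On this event, multiply (8) by $A^\top$ and use (6) and Lemma A.2 to get
$$\gamma\|z\|^2\lesssim\ell+\Gamma\|w'-w\|^2+\Gamma|F|/n^2 .$$
Integrating over the event yields $\|z\|^2\lesssim\mathbb E[\ell+\kappa]$. ∎

## B Proof of Lemma 5.5

Let $Z_t$ be the matrix of centered honest rows of $X_t$. Then $M=\|\Xi\|^2$, where $\Xi$ consists of the centered honest rows of $H$ and has $J=3mT$ columns $\xi_j$. Given $X_t$ and the past, a column from step $t$ is $\mathcal N(0,G_j)$ with $G_j=Z_tZ_t^\top/3$. With $g=n\sigma^2/3$, we have $\|G_j\|\le g$ and $\operatorname{tr}G_j\le rg$. We may assume $g>0$.

*First bound.* For $\xi\sim\mathcal N(0,G)$ and $\alpha>0$ with $2\alpha\|G\|<1$,
$$\mathbb Ee^{\alpha\|z+\xi\|^2}=\frac{\exp(\alpha z^\top(I-2\alpha G)^{-1}z)}{\det(I-2\alpha G)^{1/2}}\le\exp\frac{\alpha(\|z\|^2+\operatorname{tr}G)}{1-2\alpha\|G\|}.$$
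Fix a unit vector $v\in\mathbb R^J$. Put $P_j=\sum_{i\le j}v_i\xi_i$ and $1/\alpha_j=2g(1+\sum_{i\le j}v_i^2)$. The display gives
$$\mathbb E[e^{\alpha_j\|P_j\|^2}\mid\text{past}]\le\exp\big(\alpha_{j-1}(\|P_{j-1}\|^2+v_j^2rg)\big).$$
Iterating, $\mathbb E\exp(\|\Xi v\|^2/(4g))\le e^{r/2}$.

The unit sphere has a $\frac12$-net of at most $5^J$ points, and $M\le4\max\|\Xi v\|^2$ over this net. Jensen's inequality gives $\mathbb EM\le16g(J\log5+r/2)$.

*Second bound.* Let $\theta=1/(8rg)$. Conditionally on the past,
$$\mathbb Ee^{2\theta\|\xi_j\|^2}\le(1-4\theta rg)^{-1/2}=\sqrt2.$$
Also $e^{\theta\xi\xi^\top}\preceq I+\theta e^{\theta\|\xi\|^2}\xi\xi^\top$. Cauchy–Schwarz and the Gaussian fourth moment then give $\mathbb Ee^{\theta\xi_j\xi_j^\top}\preceq I+3\theta G_j$. Hence $\log\mathbb Ee^{\theta\xi_j\xi_j^\top}\preceq3\theta G_j$.

We use the following consequence of Lieb's theorem [16, Corollary 3.3]: for a fixed symmetric $P$ and a random symmetric $W$,
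$$\mathbb E\operatorname{tr}e^{P+W}\le\operatorname{tr}e^{P+\log\mathbb Ee^W}.$$
It shows that $\operatorname{tr}\exp(\theta\sum_{i\le j}(\xi_i\xi_i^\top-3G_i))$ is a supermartingale starting at $|S|\le n$. By Jensen's inequality,
$$\mathbb EM\le3\,\mathbb E\Big\|\sum_jG_j\Big\|+8rg\log n.$$
Finally, $3\|\sum_jG_j\|=m|S|\,\|\Sigma_{1:T}\|$. ∎

## C Proof of Theorem 3.1

**The term $\epsilon$.** At every step, let the same $f$ clients send $(\sigma/\sqrt\epsilon)e_1$ and let the others send $0$. The assumptions hold both when everyone is honest and when only the others are. The two honest means are $\sqrt\epsilon\,\sigma$ apart, so $\mathrm{Bias}^2\ge\epsilon\sigma^2/4$ in one of the two cases.

We may therefore assume that $\rho$ exceeds a large constant $\rho_0$. Then $r\ge\rho_0$ and $k,T\le r$. Put
$$\eta_0=\min\{1,\epsilon\sqrt\rho\},\qquad K=\max\{1,\epsilon^2\rho\},\qquad\beta^2=\frac1{300\,kT\log(eK)}.$$
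Note that $\eta_0^2K=\epsilon^2\rho$. By scaling, it suffices to prove $\mathrm{Bias}^2\gtrsim\eta_0K/\log(eK)$ with $\sigma=10$.

**The instance.** Call $\eta n=\lceil\eta_0n\rceil\ge r$ clients *loud*, so that $\eta_0\le\eta\le2\eta_0$. Split them as evenly as possible into $L=\lfloor r/8\rfloor$ groups, each of size at most $2\eta n/L$. Group $j$ is corrupted if $B_j=1$, where the $B_j$ are independent Bernoulli variables with mean $p=\epsilon/(4\eta)$.

At step $t$, draw independent $z_{t,1},\dots,z_{t,L},\zeta_t\sim\mathcal N(0,I_r)$ and $\nu_t\sim\mathcal N(0,\tau^2I_d)$. Clients that are not loud are honest and send $\nu_t$. Members of group $j$ send
$$\nu_t+\eta^{-1/2}\,(z_{t,j}+\beta B_j\zeta_t,\ 1,\ 0,\dots,0).$$

Call the instance *valid* if at most $2pL$ groups are corrupted and every matrix $[z_{t,1}\cdots z_{t,L}\ \zeta_t]$ has all its singular values in $[\sqrt r/2,2\sqrt r]$. The singular values of a standard Gaussian $r\times l$ matrix, $l\le r$, lie within $\sqrt l+u$ of $\sqrt r$ except with probability $2e^{-u^2/2}$ [17, Corollary 5.35]. Together with Chebyshev's inequality, this shows that validity fails with probability at most $1/(pL)+2re^{-r/200}$. Since $pL\gtrsim\sqrt r$, this tends to $0$ as $\rho_0\to\infty$.

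A valid instance has at most $f$ corrupted clients. Let $a_j^*$ be the mass of $u_S$ on group $j$. Then $a_j^*\le2.2\eta/L$ and $\sum_ja_j^*\ge\eta/2$. The honest second moment about $\nu_t$ has rank at most $L$ and norm at most $2.2(4r+L)/L\le100$. So the assumptions hold.

Fix a step $t$, and let $a_j$ be the aggregator's total weight on group $j$. On a valid instance,
$$\|\hat\mu_t-\mu_t\|^2\ge\frac1\eta\Big[\Big(\sum_j(a_j-a_j^*)\Big)^2+\frac r4\|a-a^*\|^2+\frac r4\beta^2\langle a,B\rangle^2\Big].\tag{9}$$

**What the server learns.** The part of an output in the column space of $A_t$ is determined by the sketch and the weights. The orthogonal part is the corresponding part of $\nu_t$, shifted by a vector independent of it. Consider the modified game in which the server sees this part without the shift. As $\tau\to\infty$, the joint laws of $(z,\zeta,B)$ and the weights in the two games converge in total variation. Validity and the errors depend only on these variables, so we may work in the modified game.

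There, step $t$ reveals at most the coordinates of each $z_{t,j}+\beta B_j\zeta_t$ in an orthonormal basis of a $k$-dimensional subspace of $\mathbb R^r$, chosen from the past. By rotation invariance, all the weights are functions of independent coins and of
$$o_j=g_j+\beta B_j\zeta\in\mathbb R^{kT},\qquad j=1,\dots,L,$$
where $g_1,\dots,g_L,\zeta$ are independent standard Gaussian vectors, independent of $B$.

Condition on the coins, $\zeta$ and all $o_j$. The $B_j$ remain independent, with log-likelihood ratios
$$\Lambda_j=\beta\langle o_j,\zeta\rangle-\tfrac\omega2\ \ge\ \beta\langle g_j,\zeta\rangle-\tfrac\omega2,\qquad\omega=\beta^2\|\zeta\|^2 .$$
Call group $j$ *cleared* if $\Lambda_j<-1$. Every other group has posterior corruption probability at least $p/3$.

With probability at least $3/4$, we have $\omega\le1/(75\log(eK))$. Given such a $\zeta$, each group is cleared with probability at most $e^{-1/(8\omega)}\le1/(6400K)$. So with probability at least $1/2$, at most $L/(1600K)$ groups are cleared.

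**The error.** Fix such a view, which determines $a$. There are three cases.

1. If $\sum_ja_j<\eta/4$, then $\eta<1$, so $K=1$. On a valid instance, (9) is at least $\eta/16$.
2. If $\|a\|>5\eta\sqrt{K/L}$, then on a valid instance $\|a-a^*\|\ge\|a\|/2$, and (9) is at least $\eta K$.
3. Otherwise, Cauchy–Schwarz shows that the cleared groups have weight at most $\eta/8$. The other groups have weight at least $\eta/8$.

In the third case, $\langle a,B\rangle$ stochastically dominates $\sum_{j\text{ not cleared}}a_jB'_j$, with independent Bernoulli$(p/3)$ variables $B'_j$. This sum has mean at least $p\eta/24$ and variance $O(p\eta^2K/L)$. Moreover, $K/(pL)\lesssim K\eta_0/(\epsilon r)\le1$. By the Paley–Zygmund inequality, $\langle a,B\rangle\ge p\eta/48$ with probability at least an absolute constant $c_1>0$. Then (9) is at least a constant times
$$\frac{r\beta^2\epsilon^2}\eta\gtrsim\frac{\eta_0K}{\log(eK)}.$$

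Choose $\rho_0$ and then $\tau$ large. For each $t$, with probability at least $c_1/4$, the instance is valid and the squared error is $\Omega(\eta_0K/\log(eK))$. Averaging over $t$ and over instances gives a fixed valid instance as claimed.

Finally, suppose all weights are at most $2/n$ and $\epsilon^2\rho>1$. Repeat the argument with $K=1$. Now $\eta=1$ and $\|a\|\le4/\sqrt L$, so only the third case occurs. It gives squared error $\Omega(r\beta^2\epsilon^2)=\Omega(\epsilon^2\rho)$. ∎
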